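\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bC}{\bar{C}}
\newcommand{\bK}{\bar{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{assume}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Short Proofs for Minimum Cost Feedback Selection
in Structured Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the selection of feedback links with nonnegative costs
so that a structured system has no structurally fixed modes. We give short
proofs of the two main theorems of Moothedath, Chaporkar and Belur on this
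problem. First, unless $\mathrm{P}=\mathrm{NP}$, the minimum cost for
$n$ states cannot be approximated in polynomial time within
$(1-\varepsilon)\ln n$, for any fixed $0<\varepsilon<1$. Given the hardness
of set cover, our proof is an eigenvector computation and uses no graph
theory. Second, when the strongly connected components of the state digraph
form a directed path, their polynomial time algorithms give a 2-optimal
solution, and an optimal one if the state bipartite graph has a perfect
matching. Here the proof rests on a block triangular form and a shortest
path. It needs one direction of the classical graph criterion for
structurally fixed modes, which we also prove.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bA,\bB,\bC$ be matrices over $\{0,\star\}$ of sizes $n\times n$,
$n\times m$ and $p\times n$. A \emph{numerical realization} of this
structured system is a system $\dot x=Ax+Bu$, $y=Cx$ whose real matrices
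$A,B,C$ are zero wherever $\bA,\bB,\bC$ are zero. The \emph{link} $(i,j)$
feeds output $y_j$ to input $u_i$ at cost $P_{ij}\in[0,\infty]$. We identify
a feedback pattern $\bK\in\{0,\star\}^{m\times p}$ with its set of links.
Its cost is $P(\bK)=\sum_{(i,j)\in\bK}P_{ij}$, and $[\bK]$ denotes the set
of real gain matrices supported on $\bK$.

\begin{defn}\label{def:sfm}
A pattern $\bK$ is \emph{feasible}, or leaves no structurally fixed modes
(SFMs), if some realization satisfies
$\bigcap_{K\in[\bK]}\sigma(A+BKC)=\emptyset$, where $\sigma$ denotes the
spectrum.
\end{defn}

\begin{prob}\label{prob:one}
Given $(\bA,\bB,\bC)$ and $P$, find a feasible pattern of least cost.
\end{prob}

As in \cite{MCB}, the pattern $\bK^f$ of all links is assumed feasible,
and $p^\star$ denotes the optimal cost. Moothedath, Chaporkar and Belur
\cite{MCB} proved two main theorems about Problem~\ref{prob:one}, and we
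reprove both. The first is negative (see Section~\ref{sec:hard}).

\begin{theorem}\label{th:hard}
Fix $0<\varepsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time
algorithm for Problem~\ref{prob:one} has approximation ratio
$(1-\varepsilon)\ln n$, even for diagonal $\bA$, one input and unit costs.
In particular, under the same hypothesis, none has ratio $b\log n$ with
$0<b<1/4$, the logarithm being natural or binary.
\end{theorem}

The last sentence is \cite[Theorem~1]{MCB}. The complexity hypothesis is
left implicit in that statement. Its proof, through \cite{LY}, assumes that
deterministic and nondeterministic quasi-polynomial time differ, which
implies $\mathrm{P}\neq\mathrm{NP}$. The better constant and the weaker
hypothesis here are due entirely to the set cover bound of \cite{DS}.

The second theorem is positive (see Section~\ref{sec:line}). It is
\cite[Theorem~2]{MCB}, and Algorithms~\ref{alg:dp} and~\ref{alg:two} below
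are Algorithms~2 and~3 of that paper in our notation.

\begin{theorem}\label{th:line}
Suppose that the strongly connected components (SCCs) of the state digraph
form a line graph, that is, a directed path.
\begin{itemize}
\item[(i)] If the state bipartite graph has a perfect matching, then the
output $\bK^a$ of Algorithm~\ref{alg:dp} is feasible and
$P(\bK^a)=p^\star$.
\item[(ii)] With or without such a matching, the output $\bK^A$ of
Algorithm~\ref{alg:two} is feasible and $P(\bK^A)\leqslant 2p^\star$.
\end{itemize}
For $m,p=O(n)$, both algorithms take $O(n^3)$ operations.
\end{theorem}

Section~\ref{sec:prelim} contains the preliminaries and a comparison with
earlier work. Sections~\ref{sec:hard} and~\ref{sec:line} prove the two
theorems. Section~\ref{sec:eg} illustrates the algorithms, and
Section~\ref{sec:conclu} concludes.

\section{Preliminaries, Existing Results and Related Work}
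\label{sec:prelim}

\subsection{Preliminaries and Existing Results}

Theorem~\ref{th:hard} needs only the following result of Dinur and Steurer,
which builds on work of Moshkovitz \cite{Mos}.

\begin{prop}[\cite{DS}]\label{prop:sc}
For each fixed $0<\varepsilon<1$, it is NP-hard to approximate minimum set
cover on a universe of $n$ elements within $(1-\varepsilon)\ln n$.
\end{prop}

The rest of this subsection is used only for Theorem~\ref{th:line}. The
closed-loop digraph $\D(\bK)$ has the states, inputs and outputs as
vertices. It has an edge $x_r\to x_q$, $u_i\to x_q$, $x_r\to y_j$ or
$y_j\to u_i$ when $\bA_{qr}$, $\bB_{qi}$, $\bC_{jr}$ or $\bK_{ij}$,
respectively, is $\star$. Self-loops count as cycles, and every cycle
contains a state. The \emph{state digraph} is the subgraph induced by the
states. The \emph{state bipartite graph} joins $x_q'$ to $x_r$ when
$\bA_{qr}=\star$. Consider two conditions on $\D(\bK)$:
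\begin{itemize}
\item[(a)] the SCC of every state contains a link;
\item[(b)] some family of vertex-disjoint cycles covers all states.
\end{itemize}

Regard the free entries of $A,B,C,K$ as independent variables, one for each
edge, and put $\chi=\det(sI-A-BKC)$. A Schur complement and the permutation
expansion of the determinant give
\begin{align}
\chi&=\det\begin{bmatrix}sI-A&-B&0\\0&I&-K\\-C&0&I\end{bmatrix}\notag\\
&=\sum_F(-1)^{|F|}\,s^{\,n-n(F)}z^F. \label{eq:chi}
\end{align}
Here $F$ runs over all families of vertex-disjoint cycles, $n(F)$ counts the
states on $F$, and $z^F$ is the product of the edge variables of $F$.
Different families give different monomials. Hence (b) holds exactly when
$s$ does not divide $\chi$.

Pichai, Sezer and \v{S}iljak \cite{PSS} showed that (a) and (b)
characterize feasibility. We need only one direction. It is quoted in
\cite{MCB}, and a reader who accepts it may skip the proof.

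\begin{prop}[\cite{PSS}]\label{prop:suff}
If (a) and (b) hold, then $\bK$ is feasible.
\end{prop}

\begin{proof}
Let $\chi'$ be $\chi$ with new variables in place of those of $K$. Both
polynomials are monic in $s$. If their resultant in $s$ is a nonzero
polynomial, choose a real point at which it does not vanish. This gives a
realization and two gains with disjoint closed-loop spectra, as required.
Otherwise $\chi$ and $\chi'$ have a common factor $f$ of positive degree in
$s$. Write $\chi=fg$. Since $f$ divides $\chi'$, it involves no variable
of $K$.

Take a cycle $\Gamma$ with $r$ states and set all edge variables outside
$\Gamma$ to zero. Then $\chi$ becomes $s^{n-r}(s^r-z^\Gamma)$. The last
factor is irreducible, being linear in a variable of $\Gamma$ with coprime
coefficients. So one of $f,g$ involves every variable of $\Gamma$. Assign
$\Gamma$ to that factor.

By \eqref{eq:chi}, $\chi$ has total degree at most one in the variables of
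the edges leaving any given vertex, so these variables occur in at most one
of $f,g$. Cycles that meet are therefore assigned to the same factor. Every
edge inside an SCC lies on a cycle, so all cycles of an SCC are assigned to
the same factor. By (a), one of them contains a link, and that factor must
be $g$.

Thus every edge variable of $\chi$ occurs in $g$, and none occurs in $f$.
Setting them all to zero shows that $f\in\R[s]$ divides $s^n$. Hence $s$
divides $\chi$, contrary to (b).
\end{proof}

\subsection{Related Work}

Fixed modes go back to Wang and Davison \cite{WD}, and their structural
version to Sezer and \v{S}iljak \cite{SS}. The proofs in \cite{MCB} use both
directions of the criterion of \cite{PSS}, together with a matching
reformulation of (b) from \cite{MCB2}. The later reduction of Joshi,
Moothedath and Chaporkar \cite{JMC}, for dedicated inputs and outputs, also
goes through that criterion.

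Several of our ingredients are known. Pequito, Kar and Aguiar \cite{PKA}
reduced set cover to input selection, and Olshevsky \cite{Ols} encoded
hitting set in the supports of eigenvectors. The instance in
Section~\ref{sec:hard} is that of \cite{MCB} with its hub state removed.
Gundeti, Moothedath and Chaporkar \cite{GMC} likewise use self-loops and one
input acting on every state, in a reduction for resilient feedback.
Formula \eqref{eq:chi} is the classical cycle expansion of a determinant.
The factor argument in Proposition~\ref{prop:suff} adapts Frobenius's
argument for the irreducibility of generic determinants (see \cite{Sch}),
and such irreducibility results are established tools in structural control
\cite{Mur}. Solving interval covering problems by shortest paths is also
classical (see, for example, \cite{ACL}). The two algorithms, and the union
bound in Theorem~\ref{th:line}(ii), belong to \cite{MCB}.

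Our contribution is to work directly from Definition~\ref{def:sfm}, which
shortens the proofs as follows.

\noindent$\bullet$ For Theorem~\ref{th:hard}, one eigenvector computation
replaces the graph criterion and the intermediate Lemmas~1 and~2 and
Theorem~3 of \cite{MCB}.

\noindent$\bullet$ For Theorem~\ref{th:line}, one block triangular form
shows that the links of a feasible pattern cover all SCCs by intervals. It
replaces the necessity direction of the graph criterion. It also proves the
covering property, which \cite[Lemma~3]{MCB} takes from the construction
without a separate argument. Optimality then follows by reading the
recursion as a shortest path computation.

\section{Hardness Results}\label{sec:hard}

Let $S_1,\dots,S_p$ be sets with union $\{1,\dots,n\}$. Take $\bA$ with
$\star$ exactly on the diagonal, and let $\bB$ be one column of $\star$'s.
Put $\bC_{jq}=\star$ exactly when $q\in S_j$, and give every link cost $1$.
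As there is one input, a pattern is a set $J\subseteq\{1,\dots,p\}$ of
outputs, and its cost is $|J|$.

\begin{lem}\label{lem:cover}
The pattern $J$ is feasible if and only if
$\bigcup_{j\in J}S_j=\{1,\dots,n\}$.
\end{lem}

\begin{proof}
\textbf{Only-if part:} Suppose that $q$ is not covered, and let $e_q$ be the
$q$th unit vector. For every realization and every admissible gain we have
$KCe_q=0$, so $(A+BKC)e_q=A_{qq}e_q$. The eigenvalue $A_{qq}$ is fixed.

\textbf{If part:} Take $A=\operatorname{diag}(1,\dots,n)$, and set all free
entries of $B,C,K$ to $1$. Since $J$ gives a cover, the row vector $c=KC$
has no zero entry. Suppose that $(A+Bc)v=qv$ with $q\in\{1,\dots,n\}$.
Row $q$ of this equation says that $cv=0$. Then $Av=qv$, so $v$ is a
multiple of $e_q$, and $cv=0$ forces $v=0$. Thus the gains $K$ and $0$ give
disjoint spectra.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
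By Lemma~\ref{lem:cover}, the constructed instance and the set cover
instance have the same feasible solutions, the same costs and the same $n$.
Apply Proposition~\ref{prop:sc}. For the last assertion, note that
$\frac14\ln n\leqslant\frac14\log_2 n\leqslant\frac12\ln n$.
\end{proof}

\begin{rem}
It is noted in \cite{MCB} that hardness persists when just one SCC of the
state digraph has no incoming edge. To recover this, add a new element,
numbered $1$, to every set, and fill the first column of $\bA$ with
$\star$'s. The realization in the if part is still admissible. The only-if
argument still applies to each $q\neq1$, and $1$ is uncovered only when
$J=\emptyset$, which is infeasible. The extra state is absorbed by an
arbitrarily small change of $\varepsilon$.
\end{rem}

\section{Line Graph Systems}\label{sec:line}

Throughout this section we make the assumption of Theorem~\ref{th:line}.

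\begin{assume}\label{asm:line}
The SCCs of the state digraph, with the edges between them, form a directed
path $\cC_1\to\dots\to\cC_\ell$.
\end{assume}

Write $h(q)=k$ when $x_q\in\cC_k$, and define
\begin{align*}
\alpha_i&=\min\{h(q):\bB_{qi}=\star\},\\
\beta_j&=\max\{h(r):\bC_{jr}=\star\},
\end{align*}
with $\min\emptyset=\infty$ and $\max\emptyset=0$. The link $(i,j)$
\emph{covers} $k$ if $\alpha_i\leqslant k\leqslant\beta_j$. A pattern is a
\emph{cover} if each of $1,\dots,\ell$ is covered by one of its links.

\begin{lem}\label{lem:line}
Under Assumption~\ref{asm:line}, a pattern $\bK$ is feasible if and only if
it is a cover and satisfies (b).
\end{lem}

\begin{proof}
\textbf{Only-if part:} If (b) fails, then $0$ is always a closed-loop
eigenvalue, by \eqref{eq:chi}. Next suppose that $k$ is not covered. A term
$B_{qi}K_{ij}C_{jr}$ can be nonzero only if $(i,j)\in\bK$,
$\alpha_i\leqslant h(q)$ and $h(r)\leqslant\beta_j$. Hence $(BKC)_{qr}=0$
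whenever $h(q)\leqslant k\leqslant h(r)$. Also $A_{qr}=0$ whenever
$h(q)<h(r)$. Grouping the states according to $h<k$, $h=k$ and $h>k$ gives
\[
A+BKC=\begin{bmatrix}\bullet&0&0\\ \bullet&A_k&0\\
\bullet&\bullet&\bullet\end{bmatrix},
\]
where $A_k$ is the block of $A$ on $\cC_k$. The eigenvalues of $A_k$ are
therefore fixed in every realization.

\textbf{If part:} Let $(i,j)\in\bK$ cover $k$. Then $u_i$ reaches every
state of $\cC_k$, and every such state reaches $y_j$. The link $y_j\to u_i$
closes the walk. So (a) holds, and Proposition~\ref{prop:suff} applies.
\end{proof}

The two algorithms below handle these two requirements separately. They
treat an infinite cost as a number larger than the sum of all finite costs.
Since $\bK^f$ is feasible, Lemma~\ref{lem:line} shows that each minimum in
them is over a nonempty set.

\begin{algorithm}[ht]
\caption{A cheapest cover \cite{MCB}}\label{alg:dp}
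\begin{algorithmic}[1]
\State $W(0)\gets0$, \ $L_0\gets\emptyset$
\For{$k=1,\dots,\ell$}
\State pick $(i,j)$ covering $k$ to minimize $P_{ij}+W(\alpha_i-1)$
\State $W(k)\gets P_{ij}+W(\alpha_i-1)$
\State $L_k\gets L_{\alpha_i-1}\cup\{(i,j)\}$
\EndFor
\State \textbf{return} $\bK^a=L_\ell$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:line}(i)]
On the vertices $0,\dots,\ell$, draw an arc $k\to\alpha_i-1$ of length
$P_{ij}$ whenever $(i,j)$ covers $k$. All arcs lead downward, and
Algorithm~\ref{alg:dp} is the usual recursion for a shortest path from
$\ell$ to $0$. The links on any such path form a cover. They are distinct,
since their values $\alpha_i$ strictly decrease, so their cost is the length
of the path. Conversely, every cover contains the links of such a path,
because it supplies an arc out of each $k\geqslant1$. Thus $\bK^a$ is a
cheapest cover, and Lemma~\ref{lem:line} gives
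\begin{equation}\label{eq:a}
P(\bK^a)\leqslant p^\star .
\end{equation}
A perfect matching of the state bipartite graph is a permutation of the
states along edges. Its cycles establish (b) for every pattern. In that case
$\bK^a$ is feasible by Lemma~\ref{lem:line}, and equality holds in
\eqref{eq:a}.
\end{proof}

For part (ii), let $\B$ be the bipartite graph on two copies of the vertices
of $\D(\bK^f)$ that joins $w'$ to $v$ for each edge $v\to w$, and joins $v'$
to $v$ for each input or output $v$. An edge of $\B$ that comes from a link
has the cost of that link. All other edges are free.

\begin{algorithm}[ht]
\caption{A 2-optimal pattern \cite{MCB}}\label{alg:two}
\begin{algorithmic}[1]
\State compute $\bK^a$ by Algorithm~\ref{alg:dp}
\State $\bK^b\gets$ the links of a cheapest perfect matching of $\B$
\State \textbf{return} $\bK^A=\bK^a\cup\bK^b$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:line}(ii)]
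Read as a permutation, a perfect matching of $\B$ is exactly a family of
disjoint cycles through all states, with the unused inputs and outputs left
fixed. So $\bK^b$ is a cheapest pattern satisfying (b), and
$P(\bK^b)\leqslant p^\star$ by Lemma~\ref{lem:line}. The union $\bK^A$ is a
cover and satisfies (b), so it is feasible. By \eqref{eq:a}, which did not
use the matching hypothesis,
\[
P(\bK^A)\leqslant P(\bK^a)+P(\bK^b)\leqslant2p^\star .
\]
Finally, let $m,p=O(n)$. The SCCs and the numbers $\alpha_i,\beta_j$ take
$O(n^2)$ operations, the recursion takes $O(\ell mp)$, and the Hungarian
method finds the matching in $O((n+m+p)^3)$. The total is $O(n^3)$.
\end{proof}

\begin{rem}
The proofs are unchanged if the state digraph has further edges from $\cC_k$
to $\cC_{k'}$ with $k'>k$. This is the extension in \cite[Remark~1]{MCB}.
\end{rem}

\section{Illustrative Example}\label{sec:eg}

Take the state digraph $x_1\to x_2\to x_3$ with a self-loop at each state.
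Let $u_i$ actuate only $x_i$ and let $y_j$ sense only $x_j$, so that
$\alpha_i=i$ and $\beta_j=j$. For
\[
P=\begin{bmatrix}2&3&9\\ \infty&4&5\\ \infty&\infty&1\end{bmatrix},
\]
Algorithm~\ref{alg:dp} finds $W(1)=2$, $W(2)=3$ and $W(3)=4$. The shortest
path is $3\to2\to0$. It gives the optimal pattern $\{(3,3),(1,2)\}$, of
cost $4$.

A second system shows that the factor $2$ is tight for
Algorithm~\ref{alg:two}. Take the edges
$x_2\leftrightarrow x_1\leftrightarrow x_3$ and no self-loops, so that
$\ell=1$. For $i=1,2$, let $u_i$ actuate only $x_i$ and let $y_i$ sense only
$x_i$. Set $P_{11}=1$, $P_{22}=1+\delta$ with $\delta>0$, and
$P_{12}=P_{21}=\infty$. Then $\bK^a=\{(1,1)\}$. The only cycle through $x_3$
is $x_1\leftrightarrow x_3$, so (b) forces the link $(2,2)$, which is
feasible by itself. The algorithm pays $2+\delta$, while $p^\star=1+\delta$.

\section{Conclusion and Future Work}\label{sec:conclu}

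In both settings a missing feedback link leaves a block of $A$ untouched,
and the eigenvalues of that block are fixed. For the diagonal systems of
Section~\ref{sec:hard}, avoiding such blocks is exactly set cover. For line
graph systems it is a shortest path problem, and the only other obstruction
is a fixed mode at the origin, which a matching removes. We have not
determined whether Problem~\ref{prob:one} can be solved exactly in
polynomial time for line graph systems whose state bipartite graph has no
perfect matching.

\end{document}
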